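# Minimax estimation of the drift parameter for the fractional stochastic heat equation observed at misplaced points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the drift parameter of the fractional stochastic heat equation on $\mathbb R^d$, driven by a Riesz-correlated noise, from $n$ values of the solution at a fixed time. The observation points are deterministic, but are only known to lie within a small distance $\eta$ of a regular grid. For a grid on a segment and $d\ge2$, the minimax rate is $n^{-1/2}+\eta^{2/5}$. For a grid on a square, $d\ge3$ and a spatial Hurst index below $1/2$, it is $n^{-1/2}+\eta^{2/3}$. Errors of the size of the grid step therefore slow the rate from $n^{-1/2}$ to $n^{-2/5}$ and $n^{-1/3}$ respectively. For the second lower bound we construct a smooth doubly periodic surface with an infinitesimal isometric deformation that dilates its period lattice.

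## 1 Introduction

This paper determines how accurately the observation points must be placed in order to estimate the parameter $\theta>0$ in

$$
\frac{\partial u_\theta}{\partial t}(t,x)=-\theta(-\Delta)^{\alpha/2}u_\theta(t,x)+\dot W^\gamma(t,x),\qquad t\ge0,\ x\in\mathbb R^d, \tag{1}
$$

with $u_\theta(0,\cdot)=0$. The Gaussian noise is white in time, and its spatial spectral density is proportional to $|\xi|^{-\gamma}$. We assume $1<\alpha\le2$ and $0\le\gamma<d<\alpha+\gamma$. The spatial Hurst index of the solution is then

$$H=\tfrac12(\alpha+\gamma-d)\in(0,1).$$

Mahdi Khalil and Tudor [12] estimate $\theta$ from the $1/H$-variation of $u_\theta(t,\cdot)$ over equally spaced points of a segment. When $1/H$ is an even integer, they prove asymptotic normality at the rate $n^{-1/2}$. Related estimators are studied in [2, 4, 15], and recently in [10]. Hildebrandt and Trabs [6] give lower bounds for the classical heat equation on a space-time grid, and [18] treats efficient estimation for Gaussian fields under infill asymptotics. Loh [11] allows irregular points, including points on a curve. In all these works the points are known.

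Uncertain locations have been considered in spatial statistics. They are modelled as random errors in [3, 5], and [1] recovers an unknown smooth deformation of a planar field. We know of no earlier minimax rate for a covariance parameter under bounded, unknown location errors.

We allow each of the $n$ points of a $k$-dimensional grid in $\mathbb R^d$ to be displaced by at most $\eta$. Theorem 1 shows that, for large $n$ and small $\eta$, the minimax root mean square error is of the following exact order.

| grid | assumptions | rate |
|---|---|---|
| $k=1$ | $d\ge2$ | $n^{-1/2}+\eta^{2/5}$ |
| $k=2$ | $d\ge3$, $H<1/2$ | $n^{-1/2}+\eta^{2/3}$ |
| $k=3$ | $d\ge5$, $H<1/4$ | $n^{-1/2}+\eta^{6/7}$ |
| $k\ge4$ | $d\ge k$ | $n^{-1/2}+\eta$ |

The first line is the observation scheme of [12]. For $H<3/4$, we show that the estimator of [12] keeps its rate when $\eta=O(n^{-5/4})$. For $d\ge2$, no estimator keeps this rate under errors of larger order.

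The obstruction is geometric. A slightly corrugated copy of the observation set is intrinsically larger than the original, and at small scales this cannot be distinguished from a change of $\theta$. Corrugating a segment is easy. For a square in $\mathbb R^3$ there is a difficulty: a complete smooth flat surface is a cylinder [7], so it gains length in one direction only. We therefore compare two curved surfaces with each other.

The use of corrugations to gain length goes back to Nash [13]. Turning an infinitesimal bending into a pair of isometric surfaces is also classical [17, Chapter 12]. The bending we need expands a periodic surface in both directions. The Miura fold does this, but it has creases; see [16], and [14] for bendings of general periodic surfaces. Our covariance estimates require a smooth example, which we construct.

Section 2 describes the observations and gives the upper bounds. Section 3 contains the geometric construction, and Section 4 the lower bounds.

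Throughout, $\theta$ ranges over a compact interval $\Theta\subset(0,\infty)$ with an interior point $\theta_0$. All other parameters of (1) are known. The positive constants $c,C$ never depend on $n$, $\eta$, $\theta$ or the observation points. We write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, and $d_{TV}$ is the total variation distance.

## 2 The fractional heat equation observed at misplaced points

### 2.1 General properties of the solution

Fix $t>0$ and put $X=u_\theta(t,\cdot)$. By the Wiener isometry, $X$ is a centered stationary Gaussian field with covariance

$$
C_\theta(z)=c_0\int_{\mathbb R^d}e^{i\xi\cdot z}\,\frac{1-e^{-2\theta t|\xi|^\alpha}}{\theta|\xi|^{d+2H}}\,d\xi, \tag{2}
$$

where $c_0>0$ is known.

For $1\le k\le d$, identify $\mathbb R^k$ with the span of the basis vectors $e_1,\dots,e_k$ of $\mathbb R^d$, and set

$$Q=[0,1]^k,\qquad s=H+k/2.$$

For a finitely supported signed measure $\mu$ on $Q$ and a kernel $K$, write

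$$K(\mu,\mu)=\iint K\,d\mu\,d\mu,\qquad \|\mu\|_{-s}^2=\int_{\mathbb R^k}|\hat\mu(\xi)|^2\langle\xi\rangle^{-2s}d\xi.$$

We also regard $C_\theta$ as the kernel $C_\theta(x-x')$. The first part of the next lemma is the covariance form of the decomposition used in [12].

**Lemma 1.** *There are $\kappa>0$ and $g\in C^\infty((0,\infty)\times\mathbb R)$ such that*

$$C_\theta(z)=-\kappa\theta^{-1}|z|^{2H}+g(\theta,|z|^2). \tag{3}$$

*Moreover, for $\theta,\theta'\in\Theta$,*

$$C_\theta(\mu,\mu)\ge c\|\mu\|_{-s}^2,\qquad |(C_{\theta'}-C_\theta)(\mu,\mu)|\le C|\theta'-\theta|\,C_\theta(\mu,\mu). \tag{4}$$

*Proof.* We have

$$C_\theta(z)=C_\theta(0)-\frac{c_0}\theta\int\frac{1-\cos\xi\cdot z}{|\xi|^{d+2H}}d\xi+\frac{c_0}\theta\int\frac{1-\cos\xi\cdot z}{|\xi|^{d+2H}}e^{-2\theta t|\xi|^\alpha}d\xi .$$

The first term is a multiple of a power of $\theta$, and the second is $-\kappa\theta^{-1}|z|^{2H}$. In the third, expanding the cosine gives a power series in $|z|^2$. Since $\alpha>1$, this series converges locally uniformly for complex values of $|z|^2$ and $\operatorname{Re}\theta>0$. This proves (3).

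The spectral density in (2) is at least $c\langle\xi\rangle^{-d-2H}$. Integrating out $d-k$ variables gives the first bound in (4). The second holds because the logarithmic derivative of the density in $\theta$ is bounded by $1/\theta$ in absolute value. ∎

In particular, for $z\ne0$ in a bounded set and each fixed $j\ge2$,

$$|\nabla^jC_\theta(z)|\le C|z|^{2H-j}. \tag{5}$$

### 2.2 The observations

The nominal points are $x_i=i/m$ for $i\in\{0,\dots,m\}^k$, and $n=(m+1)^k$. The position of $Q$ is irrelevant by stationarity and isotropy. Changing its size amounts to changing $t$ and $c_0$. Thus $k=1$ covers the diagonal segment used in [12].

**Definition 1.** An *$\eta$-design* is a deterministic family $y=(y_i)$ in $\mathbb R^d$ with $|y_i-x_i|\le\eta$ for all $i$. The minimax risk is

$$\mathcal R(n,\eta)=\inf_{\hat\theta}\ \sup_{\theta\in\Theta}\ \sup_{y}\ \big(\mathbf E_{\theta,y}|\hat\theta-\theta|^2\big)^{1/2}.$$

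Here $y$ runs over the $\eta$-designs, and $\hat\theta$ is a function of the labelled values $(X(y_i))_i$. It may depend on $\eta$, but not on $y$.

### 2.3 Estimators based on the spatial variation

For $k=1$, the estimator of [12] is

$$\hat\theta^{\rm pv}=2\kappa\Big(\frac1{\mathbf E|\mathcal N|^{1/H}}\sum_{i<m}|X(y_{i+1})-X(y_i)|^{1/H}\Big)^{-2H},$$

where $\mathcal N$ is standard normal. Let $L(y)=\sum_{i<m}|y_{i+1}-y_i|$.

**Proposition 1.** *Let $k=1$, $H<3/4$ and $\eta\le1/(4m)$. Uniformly in $\theta$ and in the $\eta$-design $y$,*

$$\hat\theta^{\rm pv}=\theta L(y)^{-2H}+O_P(n^{-1/2}).$$

*Proof.* By (3), the $i$-th increment has variance

$$2\kappa\theta^{-1}|y_{i+1}-y_i|^{2H}\big(1+O(m^{2H-2})\big).$$

The expression in parentheses in the definition of $\hat\theta^{\rm pv}$ therefore has mean $(2\kappa/\theta)^{1/(2H)}L(y)+O(m^{-1/2})$.

By (5), the increments have correlations $O(\langle i-j\rangle^{2H-2})$. The function $|\cdot|^{1/H}$ is even, so its Hermite expansion has no linear term. The variance of the same expression is thus at most $Cm^{-2}\sum_{i,j}\langle i-j\rangle^{4H-4}\le C/m$. Since $1/2\le L(y)\le3/2$, the claim follows. ∎

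**Remark 1.** Under these assumptions, $|L(y)-1|\le2\eta+4m^2\eta^2$. If the errors are parallel to the segment, then $|L(y)-1|\le2\eta$ and they do not affect the rate.

If $d\ge2$, the design $y_i=x_i+(-1)^i\eta e_2$ has $L(y)=(1+4m^2\eta^2)^{1/2}$. In that case $\hat\theta^{\rm pv}$ is uniformly $\sqrt n$-consistent exactly when $\eta=O(n^{-5/4})$, and it is inconsistent for $\eta=1/(4m)$.

To reduce the bias, we thin the grid and use higher-order differences, as in [9]. Let $k$ be arbitrary, and put

$$M=k+1,\qquad p_r=(-1)^r\binom Mr,\qquad J=\max\big(1,\lceil m\eta^{4/(k+4)}\rceil\big),\qquad \ell=J/m.$$

Let $\mathcal J$ be the set of $j\in\mathbb Z_{\ge0}^k$ with $J(j+Me_1)\in\{0,\dots,m\}^k$. Define

$$D_j=\sum_{r=0}^Mp_rX(y_{J(j+re_1)}),\qquad V=\frac{\ell^{-2H}}{|\mathcal J|}\sum_{j\in\mathcal J}D_j^2,\qquad \kappa_M=-\kappa\sum_{r,r'}p_rp_{r'}|r-r'|^{2H}.$$

The constant $\kappa_M$ is positive, being $2\kappa$ times the variance of an $M$-th difference of a fractional Brownian motion. Let $1/\hat\theta$ be the projection of $V/\kappa_M$ onto $\{1/\theta:\theta\in\Theta\}$.

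**Proposition 2.** *Let $1\le k\le d$ and $H\in(0,1)$. For $n$ large and $\eta$ small, uniformly in $\theta$ and in the $\eta$-design $y$,*

$$\big(\mathbf E|\hat\theta-\theta|^2\big)^{1/2}\le C\big(n^{-1/2}+\eta^{2k/(k+4)}+\eta\big).$$

*Proof.* Put $\varepsilon=\eta/\ell\le\eta^{k/(k+4)}$. We may assume that $\varepsilon\le1/4$ and that $\mathcal J$ is a box with sides of order $1/\ell$. For a smooth function $\varphi$,

$$\Big|\sum_rp_r\varphi(y_{J(j+re_1)})\Big|\le C\big(\ell^M\sup|\nabla^M\varphi|+\eta\sup|\nabla\varphi|\big), \tag{6}$$

where the suprema are over the $\eta$-neighbourhood of the corresponding nominal segment.

We first compute the mean. Let $\zeta_j$ be the first coordinate of $y_{Jj}-x_{Jj}$. For $r\ne r'$,

$$|y_{J(j+re_1)}-y_{J(j+r'e_1)}|^{2H}=\ell^{2H}|r-r'|^{2H}\Big(1+2H\frac{\zeta_{j+re_1}-\zeta_{j+r'e_1}}{\ell(r-r')}+O(\varepsilon^2)\Big).$$

The linear term telescopes along each row of $\mathcal J$, so its average is $O(\eta)$. By (6), applied in both variables, the function $g$ contributes $O((\ell^M+\eta)^2)$ to $\mathbf ED_j^2$. Consequently

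$$\mathbf EV=\kappa_M/\theta+O(\eta+\varepsilon^2+\ell^{k/2}).$$

For $\rho=|j-j'|\ge2M+2$, the bounds (5) and (6) give

$$|\mathbf ED_jD_{j'}|\le C\ell^{2H}\rho^{2H}(\rho^{-M}+\varepsilon\rho^{-1})^2.$$

The remaining covariances are $O(\ell^{2H})$ by the Cauchy–Schwarz inequality. Since $\operatorname{Cov}(D_j^2,D_{j'}^2)=2(\mathbf ED_jD_{j'})^2$,

$$\operatorname{Var}V\le\frac C{|\mathcal J|^2}\sum_{j,j'}\big(\langle j-j'\rangle^{4H-4M}+\varepsilon^4\big)\le C(\ell^k+\varepsilon^4).$$

The error is thus $O(\ell^{k/2}+\varepsilon^2+\eta)$, and $\ell\asymp\max(1/m,\eta^{4/(k+4)})$. ∎

## 3 Isometric perturbations of the observation set

**Definition 2.** A *periodic bending* of $\mathbb R^k$ of codimension $p$ consists of $C^\infty$ maps $a,b:\mathbb R^k\to\mathbb R^p$ and $v:\mathbb R^k\to\mathbb R^k$, periodic with respect to a common lattice of full rank, such that

$$|z|^2+z\cdot\partial_zv+\partial_za\cdot\partial_zb=0\qquad\text{everywhere, for all }z\in\mathbb R^k. \tag{7}$$

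Here $\partial_z$ is the directional derivative. Condition (7) says that the vector field $(x+v(x),b(x))$ preserves lengths on the graph of $a$ to first order, while it dilates the period lattice.

For $k=p=1$, one can take $a=-b=\sqrt2\sin x$ and $v=\frac12\sin2x$. For $k=2$ and $p=1$ we need an auxiliary function.

**Lemma 2.** *There are even functions $Y_0,h\in C^\infty(\mathbb R)$, vanishing outside $[-1,1]$, such that $h\ge0$, $h\not\equiv0$ and*

$$h^2=-Y_0''\tanh Y_0 .$$

*Proof.* For $j\in\mathbb Z$, put

$$t_j=\operatorname{sgn}(j)(1-2^{-|j|}),\qquad \nu_j=(-1)^j2^{-j^2},\qquad r_j=2^{-3|j|-4}.$$

Let $Y_*$ interpolate the points $(t_j,\nu_j)$ linearly and vanish outside $(-1,1)$. The two slopes adjacent to $t_j$ are at most $2^{3|j|+2}|\nu_j|$ in absolute value. The jump $\sigma_j$ of the slope at $t_j$ has the sign of $-\nu_j$.

Take an even smooth $\varrho\ge0$, supported in $(-1,1)$, with $\int\varrho^2=1$. On each of the disjoint intervals $I_j=[t_j-r_j,t_j+r_j]$, let $Y_0$ be the convolution of $Y_*$ with $r_j^{-1}\varrho^2(\cdot/r_j)$. Elsewhere let $Y_0=Y_*$. This convolution preserves affine functions, so $Y_0$ is smooth on $(-1,1)$.

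Off the intervals $I_j$ we have $Y_0''=0$, and we set $h=0$. On $I_j$,

$$|Y_0-\nu_j|\le|\nu_j|/2,\qquad Y_0''=\sigma_jr_j^{-1}\varrho^2\big((\cdot-t_j)/r_j\big),$$

and we set

$$h=\big(|\sigma_j|r_j^{-1}|\tanh Y_0|\big)^{1/2}\varrho\big((\cdot-t_j)/r_j\big).$$

The required identity holds by the sign of $\sigma_j$. On $[t_{j-1},t_{j+1}]$, the derivatives of order $i$ of $Y_0$ and $h$ are $O(2^{-j^2+C_i|j|})$. Both functions are therefore smooth at $\pm1$ as well. ∎

**Proposition 3.** *There is a periodic bending of $\mathbb R^2$ of codimension one, and a periodic bending of $\mathbb R^3$ of codimension two.*

*Proof.* The second bending is the direct sum of the first and the one-dimensional example. We construct the first.

*Step 1: reduction to one equation.* It suffices to find smooth periodic functions $a,b$ such that

$$[a,b]:=\partial_{11}a\,\partial_{22}b+\partial_{22}a\,\partial_{11}b-2\,\partial_{12}a\,\partial_{12}b=0$$

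and such that the mean $\bar{\mathsf M}$ of the matrix field $\mathsf M=\operatorname{sym}(\nabla a\otimes\nabla b)$ is positive definite.

Indeed, composing $a$ and $b$ with $\bar{\mathsf M}^{-1/2}$ preserves the equation and makes the mean equal to $I$. Direct differentiation gives the usual compatibility identity

$$\partial_{22}\mathsf M_{11}-2\partial_{12}\mathsf M_{12}+\partial_{11}\mathsf M_{22}=-[a,b]=0.$$

So the Fourier coefficient of $\mathsf M$ at $\omega\ne0$, viewed as a quadratic form, vanishes on the direction orthogonal to $\omega$. It therefore equals $\operatorname{sym}(i\omega\otimes v_\omega)$ for rapidly decreasing vectors $v_\omega$. Hence $\mathsf M=I+\operatorname{sym}\nabla v$ with $v$ real, smooth and periodic. Replacing $b$ by $-b$ yields (7).

*Step 2: separation of variables.* We look for

$$a=f_1(x_1)+\operatorname{Re}\big(A(x_1)e^{ix_2}\big),\qquad b=f_2(x_1)+\operatorname{Re}\big(B(x_1)e^{ix_2}\big),$$

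with $f_1,f_2$ real. Then

$$-[a,b]=\tfrac12(\operatorname{Re}A\bar B)''+\operatorname{Re}\big((f_1''B+f_2''A)e^{ix_2}\big)+\tfrac12\operatorname{Re}\big((A''B-2A'B'+AB'')e^{2ix_2}\big). \tag{8}$$

We make each of the three terms vanish.

*Step 3: the amplitudes.* Fix $P>4$ and let $T=\int h>0$. Define $2P$-periodic functions by

$$Y=\sum_{j\in\mathbb Z}Y_0(\cdot-jP),\qquad \psi'=\sum_{j\in\mathbb Z}(-1)^jh(\cdot-jP),\quad\psi(-1)=0,\qquad \phi=\arctan\sinh Y.$$

Then $\cos\phi=1/\cosh Y$ and $\phi'=Y'/\cosh Y$. Lemma 2 gives

$$(\log\cosh Y)''=\phi'^2-\psi'^2.$$

The function $\psi'\phi'$ is odd, so there is a real $2P$-periodic $\beta$ with $\beta''=-2\psi'\phi'$. Put

$$S=\log\cosh Y+i\beta,\qquad Z=\psi+i\phi,\qquad A=e^{(S+Z)/2},\qquad B=e^{(S-Z)/2}.$$

By construction $S''+Z'^2=0$. Therefore

$$A''B-2A'B'+AB''=AB(S''+Z'^2)=0,\qquad \operatorname{Re}A\bar B=\cosh Y\cos\phi=1.$$

The first and third terms of (8) vanish. Also, $B=A$ on $[-P+1,-1]$ and $B=e^{-T}A$ on $[1,P-1]$.

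*Step 4: the profiles.* Let $\chi_1$ be smooth and $2P$-periodic, with values in $[0,1]$. Within $[-P,P]$, let it be supported in $(-P+1,-1)$ and equal to one on $[-P+2,-2]$. Put $\chi_2=\chi_1(\cdot-P)$. For $\lambda>0$, define periodic $f_1,f_2$ by

$$f_1'=\lambda(\chi_1+e^{T/2}\chi_2-\text{mean}),\qquad f_2'=-\lambda(\chi_1+e^{-T/2}\chi_2-\text{mean}),$$

where in each case the mean over a period is subtracted. On the support of $\chi_1$ we have $f_2''=-f_1''$. On that of $\chi_2$ we have $f_2''=-e^{-T}f_1''$. Elsewhere both derivatives vanish. Thus the second term of (8) is zero, and $[a,b]=0$.

As $P\to\infty$, the mean of $\lambda^{-2}f_1'f_2'$ tends to

$$\tfrac14(e^{T/2}-1)(1-e^{-T/2})>0.$$

Fix $P$ for which this mean is a positive number $c_P$. Then $\bar{\mathsf M}_{11}=c_P\lambda^2+O(1)$ as $\lambda\to\infty$. Meanwhile $\bar{\mathsf M}_{22}=1/2$, and $\bar{\mathsf M}_{12}$ does not depend on $\lambda$. So $\bar{\mathsf M}$ is positive definite for large $\lambda$. ∎

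## 4 Lower bounds for the drift parameter

### 4.1 Comparison of Gaussian laws

We use Le Cam's inequality in the following form. Let $P$ and $P'$ be laws of the observations under $\theta$ and $\theta'$, each for an $\eta$-design or a mixture of such designs. Then

$$\mathcal R(n,\eta)\ge\tfrac12|\theta-\theta'|\big(1-d_{TV}(P,P')\big). \tag{9}$$

This follows by integrating $|\hat\theta-\theta|+|\hat\theta-\theta'|\ge|\theta-\theta'|$ against $P\wedge P'$.

For a kernel $F$ on $Q\times Q$, let $\|F\|_s$ be the infimum, over its continuous extensions to $\mathbb R^{2k}$, of

$$\Big(\iint\langle\xi\rangle^{2s}\langle\xi'\rangle^{2s}|\hat F(\xi,\xi')|^2\,d\xi\,d\xi'\Big)^{1/2}.$$

With the unitary Fourier transform, this expression is the Hilbert–Schmidt norm of the extension as a bilinear form on the Sobolev space $H^{-s}(\mathbb R^k)$. In particular $|F(\mu,\mu)|\le\|F\|_s\|\mu\|_{-s}^2$.

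For a covariance kernel $K$, denote by $P_K$ the centered Gaussian law with covariance matrix $\mathbf K=(K(x_i,x_j))$.

**Lemma 3.** *Let $K,K'$ be covariance kernels on $Q$, and assume $K(\mu,\mu)\ge c_1\|\mu\|_{-s}^2$ for all $\mu$. Then, for every $n$,*

$$d_{TV}(P_K,P_{K'})\le2\big\|\mathbf K^{-1/2}(\mathbf K'-\mathbf K)\mathbf K^{-1/2}\big\|_{HS}\le2c_1^{-1}\|K'-K\|_s.$$

*Proof.* Let $\lambda_i$ be the eigenvalues of the matrix in the middle. The first inequality is trivial unless $\sum\lambda_i^2\le1/4$. In that case the Kullback–Leibler divergence is $\frac12\sum(\lambda_i-\log(1+\lambda_i))\le\frac12\sum\lambda_i^2$, and Pinsker's inequality applies.

The map $w\mapsto\sum_i(\mathbf K^{-1/2}w)_i\delta_{x_i}$ from $\mathbb R^n$ to $H^{-s}$ has norm at most $c_1^{-1/2}$. This gives the second inequality. ∎

**Proposition 4.** *For $1\le k\le d$ and $\eta\le1$, we have $\mathcal R(n,\eta)\ge c(n^{-1/2}+\eta)$.*

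*Proof.* First take $y_i=x_i$ and compare $\theta_0$ with $\theta_0+cn^{-1/2}$. By (4), each eigenvalue in Lemma 3 is $O(cn^{-1/2})$, so $d_{TV}\le1/2$ for small $c$.

Next compare $(\theta_0,(x_i))$ with $(\theta_0(1+\delta)^{2H},((1+\delta)x_i))$, where $\delta=c\eta$. The singular terms in (3) agree. The covariances therefore differ by a smooth kernel whose derivatives of each order are $O(\delta)$. By (4) and Lemma 3, $d_{TV}\le C\delta$. Apply (9) in both cases. ∎

Say that a kernel $F$ has *type* $(A;r,r')$ if, on $[-1,2]^k\times[-1,2]^k$,

$$|\partial_x^\beta\partial_{x'}^{\beta'}F|\le CA\,r^{-|\beta|}r'^{-|\beta'|}\qquad\text{for }|\beta|,|\beta'|\le2.$$

**Lemma 4.** *Let $s\le2$ and $r,r'\le C$. If $F$ has type $(A;r,r')$ and vanishes for $|x-x'|>CR$, then*

$$\|F\|_s\le CAR^{k/2}(rr')^{-s}.$$

*Proof.* Multiply $F$ by a fixed smooth cutoff that equals one on $Q\times Q$ and is supported in $(-1,2)^{2k}$. The type is unchanged, and the support has measure $O(R^k)$. Now use $\langle\xi\rangle^s\le Cr^{-s}(1+r^2|\xi|^2)$, the same bound with $r'$, and Plancherel's theorem. ∎

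### 4.2 The law of the solution on the perturbed sets

Let $(a,b,v)$ be a periodic bending of codimension $p\le d-k$. For $0<\ell\le1$ and small $\delta>0$, define maps into $\mathbb R^{k+p}\subset\mathbb R^d$ by

$$\Phi_\pm(x)=\Big((1\pm\delta)x\pm\delta\ell\,v(x/\ell),\ \sqrt\delta\,\ell\,(a\pm b)(x/\ell)\Big).$$

The two hypotheses are

$$y_i^\pm=\frac{\Phi_\pm(x_i)}{1\pm\delta},\qquad \theta_\pm=\theta_0(1\pm\delta)^{-2H}.$$

They satisfy

$$|y_i^\pm-x_i|\le C\sqrt\delta\,\ell,\qquad|\theta_+-\theta_-|\ge c\delta. \tag{10}$$

From now on, constants are also independent of $\delta$ and $\ell$.

Write $z=x-x'$ and $q_\pm=|\Phi_\pm(x)-\Phi_\pm(x')|^2$. By (3), the observations have laws $P_{K_\pm}$, where

$$K_\pm(x,x')=-\kappa\theta_0^{-1}q_\pm^H+g_\pm(q_\pm),\qquad g_\pm(q)=g\big(\theta_\pm,q/(1\pm\delta)^2\big).$$

Put $g_0=g(\theta_0,\cdot)$. On bounded sets, $g_\pm-g_0$ and its derivatives are $O(\delta)$.

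**Proposition 5.** *Let $k\le3$ and $H<1-k/4$. If $\delta\ell^{-k/2}$ is small enough, then for every $n$,*

$$d_{TV}(P_{K_+},P_{K_-})\le C\delta\ell^{-k/2}.$$

*Proof.* Note that $s<2$. Take a smooth radial $\chi$ that equals one for $|z|\le1$ and zero for $|z|\ge2$. For $R\in\{2^j\ell:j\in\mathbb Z\}$, let $\chi_R(z)=\chi(z/R)-\chi(2z/R)$. Define $N_\pm$ and $E_\pm$ by

$$N_\pm=\chi(z/\ell)(q_\pm^H-|z|^{2H}),\qquad K_\pm=C_{\theta_0}-\kappa\theta_0^{-1}N_\pm+E_\pm. \tag{11}$$

We abbreviate $\Delta v=v(x/\ell)-v(x'/\ell)$, and similarly for $a$ and $b$.

*Step 1: $\|E_\pm\|_s\le C\delta\ell^{-k/2}$.* We have $q_\pm=q_0+q_1+q_2$, where

$$q_0=(1\pm\delta)^2|z|^2,\qquad q_1=\pm2\delta(1\pm\delta)\ell\,z\cdot\Delta v,\qquad q_2=\delta\ell^2\big(\delta|\Delta v|^2+|\Delta(a\pm b)|^2\big).$$

For $\varphi(q)=q^H$, Taylor's formula gives

$$
\begin{aligned}
\varphi(q_\pm)-\varphi(|z|^2)={}&\big[\varphi(q_0)-\varphi(|z|^2)\big]+\varphi'(q_0)q_1+\varphi'(q_0)q_2\\
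&+(q_1+q_2)^2\int_0^1(1-\tau)\,\varphi''\big(q_0+\tau(q_1+q_2)\big)\,d\tau .
\end{aligned} \tag{12}
$$

Let $\ell<R\le C$. On the support of $\chi_R$, the kernel $q_1+q_2$ has type $(\delta\ell R;\ell,\ell)$. All the arguments in (12) are therefore of order $R^2$. After multiplication by $\chi_R$, the four terms have the following types, and Lemma 4 gives the last column.

| term | type | bound on the norm, up to a constant |
|---|---|---|
| 1 | $(\delta R^{2H};R,R)$ | $\delta\ell^{-k/2}(\ell/R)^{k/2}$ |
| 2 | $(\delta\ell R^{2H-1};\ell,R)$ plus $(\delta\ell R^{2H-1};R,\ell)$ | $\delta\ell^{-k/2}(\ell/R)^{1-H}$ |
| 3 | $(\delta\ell^2R^{2H-2};\ell,\ell)$ | $\delta\ell^{-k/2}(\ell/R)^{2-2H-k/2}$ |
| 4 | $(\delta^2\ell^2R^{2H-2};\ell,\ell)$ | $\delta^2\ell^{-k/2}(\ell/R)^{2-2H-k/2}$ |

In the second row we have separated $v(x/\ell)$ from $v(x'/\ell)$, so that each part oscillates in one variable only. All the exponents of $\ell/R$ are positive because $H<1-k/4$. Summing over $R$ bounds the norm of $(1-\chi(z/\ell))(q_\pm^H-|z|^{2H})$.

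The other part of $E_\pm$ is $g_\pm(q_\pm)-g_0(|z|^2)$. Expand it in the same way with $\varphi=g_\pm$, the first term now being $g_\pm(q_0)-g_0(|z|^2)$. The table applies with $R=1$ and no cutoff.

*Step 2: $\|N_+-N_-\|_s\le C\delta\ell^{-k/2}$.* We have

$$q_+-q_-=4\delta\big(|z|^2+\ell\,z\cdot\Delta v+\ell^2\Delta a\cdot\Delta b\big)=4\delta\ell^2\,U\Big(\frac{x+x'}{2\ell},\frac z\ell\Big),$$

where $U$ is a fixed smooth function that is even in its second argument. Its Taylor expansion in that argument has no constant term, and its quadratic term vanishes by (7). So $U$ vanishes to order four, uniformly in its first argument.

Let $R\le\ell$. On the support of $\chi_R$, it follows that $q_+-q_-$ has type $(\delta R^4\ell^{-2};R,R)$. There $q_\pm-|z|^2$ has type $(\delta R^2;R,R)$. By the integral form of the mean value theorem, $\chi_R(q_+^H-q_-^H)$ has type $(\delta R^{2H+2}\ell^{-2};R,R)$. Its norm is at most $C\delta\ell^{-2}R^{2-k/2}$. Since $k<4$, summing over $R\le\ell$ gives the claim.

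*Step 3: $|N_+(\mu,\mu)|\le C\delta\|\mu\|_{-s}^2$.* We can write $q_+=|z|^2+\delta\ell^2U_+(x/\ell,z/\ell)$. The function $U_+$ is periodic in its first argument and vanishes to order two in its second. Its derivatives are locally bounded, uniformly in $\delta$. Hence

$$N_+=\delta\ell^{2H}G(x/\ell,z/\ell),\qquad |\partial_x^\beta\partial_z^{\beta'}G(x,z)|\le C_{\beta,\beta'}|z|^{2H-|\beta'|},$$

where $G(x,z)$ is periodic in $x$ and vanishes for $|z|\ge2$.

Expand $G(x,z)=\sum_\omega e^{i\omega\cdot x}G_\omega(z)$ over the dual lattice. By integration by parts, the dyadic piece of $G_\omega$ at scale $r\le1$ has Fourier transform $O(\langle\omega\rangle^{-j}r^{2s}\langle r\xi\rangle^{-j})$, for every $j$. Taking $j>2s$ and summing over $r$, we get

$$|\hat G_\omega(\xi)|\le C\langle\omega\rangle^{-j}\langle\xi\rangle^{-2s}.$$

The Fourier transform of $\ell^{2H}G_\omega(\cdot/\ell)$ is therefore bounded by

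$$C\langle\omega\rangle^{-j}(\ell^{-1}+|\xi|)^{-2s}\le C\langle\omega\rangle^{s-j}\langle\xi\rangle^{-s}\langle\xi+\omega/\ell\rangle^{-s}.$$

For $j$ large, Fourier inversion and the Cauchy–Schwarz inequality give

$$|N_+(\mu,\mu)|\le C\delta\sum_\omega\langle\omega\rangle^{s-j}\int\frac{|\hat\mu(\xi)|}{\langle\xi\rangle^s}\,\frac{|\hat\mu(\xi+\omega/\ell)|}{\langle\xi+\omega/\ell\rangle^s}\,d\xi\le C\delta\|\mu\|_{-s}^2 .$$

*Step 4: conclusion.* When $\delta\ell^{-k/2}$ is small, (4), (11) and Steps 1 and 3 give

$$K_+(\mu,\mu)\ge c\|\mu\|_{-s}^2. \tag{13}$$

Steps 1 and 2 give $\|K_+-K_-\|_s\le C\delta\ell^{-k/2}$. Apply Lemma 3. ∎

### 4.3 The segment with an arbitrary Hurst index

The restriction on $H$ comes from the third row of the table. That term couples the periodic corrugation with the slowly varying normal derivative of the field. On a segment it can be hidden by random signs, using the second moment method for mixtures as in [8].

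Let $k=1$ and $d\ge2$. Choose a smooth $1$-periodic $a_0$ that vanishes near the integers and satisfies $\int_0^1a_0'^2=1$. Let $v$ be periodic with $v'=a_0'^2-1$. For signs $\epsilon=(\epsilon_j)$, put $a=-b=\epsilon_ja_0$ on $[j,j+1]$.

Condition (7) holds, and all derivatives are bounded uniformly in $\epsilon$. Define the hypotheses as in Section 4.2, so that (10) holds. Since $a+b=0$, the kernel $K_+$ does not depend on $\epsilon$. Let $\bar P_-$ be the average of $P_{K_-}$ over independent uniform signs.

**Proposition 6.** *Let $k=1$, $d\ge2$ and $H\in(0,1)$. If $\delta\ell^{-1/2}$ is small enough, then for every $n$,*

$$d_{TV}(P_{K_+},\bar P_-)\le C\delta\ell^{-1/2}.$$

*Proof. Step 1: isolating the coupling.* Again $s<2$. Steps 2 and 3 of the preceding proof remain valid, since they do not use the restriction on $H$ and need periodicity only for $\Phi_+$.

In the table, rows 1 and 2 still sum to $O(\delta\ell^{-1/2})$. Since $(\ell/R)^{3/2-2H}\le(R/\ell)^{1/2}$, row 4 sums to $O(\delta^2/\ell)=O(\delta\ell^{-1/2})$.

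It remains to examine row 3. The part containing $|\Delta v|^2$ has the type of row 4. For the sign $+$ nothing else is present, so $\|E_+\|_s\le C\delta\ell^{-1/2}$ and (13) holds.

For the sign $-$, the rest of row 3 is $\varphi'(q_0)(w(x)-w(x'))^2$, where $w=2\sqrt\delta\,\ell\,a(\cdot/\ell)$. The terms with $w(x)^2$ and $w(x')^2$ have the types of row 2. In the cross term, replacing $q_0$ by $z^2$ and $g_-$ by $g_0$ produces an error of the type of row 4. Therefore

$$\big\|K_--K_+-w(x)w(x')\Gamma_0(z)\big\|_s\le C\delta\ell^{-1/2}, \tag{14}$$

where

$$\Gamma_0(z)=2H\kappa\theta_0^{-1}\big(1-\chi(z/\ell)\big)|z|^{2H-2}-2g_0'(z^2).$$

For $|z|\ge2\ell$, we have $\Gamma_0(z)=-\partial_2^2C_{\theta_0}(ze_1)$.

*Step 2: replacing $\Gamma_0$ by a covariance.* Take a field with covariance $C_{\theta_0}$ and convolve it with $\ell^{-d}\rho(\cdot/\ell)$, where $\rho$ is a smooth radial probability density supported in the ball of radius $1/4$. Let $\Xi$ be the derivative of the result in the direction $e_2$, restricted to the first axis. Its covariance $\Gamma$ is the restriction of an even mollification of $-\partial_2^2C_{\theta_0}$.

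For bounded $z$ and $j\le4$,

$$|(\Gamma-\Gamma_0)^{(j)}(z)|\le C\ell^{2-j}(\ell+|z|)^{2H-4}.$$

For $|z|\ge2\ell$, this follows from (5) and a second-order Taylor expansion. For $|z|\le2\ell$, both $\Gamma^{(j)}$ and $\Gamma_0^{(j)}$ are $O(\ell^{2H-2-j})$, by (3) and scaling.

By Lemma 4, the piece of $w(x)w(x')(\Gamma-\Gamma_0)(z)$ on which $\ell+|z|\asymp R$ has norm $O(\delta\ell^{-1/2}(\ell/R)^{7/2-2H})$. These bounds are summable, so (14) also holds with $\Gamma$ in place of $\Gamma_0$.

The kernel $K^\epsilon=K_++w(x)w(x')\Gamma(z)$ dominates $K_+$ as a quadratic form. By (13) and Lemma 3,

$$d_{TV}(P_{K^\epsilon},P_{K_-})\le C\delta\ell^{-1/2}\qquad\text{for every }\epsilon. \tag{15}$$

*Step 3: averaging over the signs.* The law $P_{K^\epsilon}$ is obtained by adding an independent vector $(w(x_i)\Xi(x_i))_i$ to a vector with law $P_{K_+}$. On $[0,1]$ we have $w\Xi=\sum_j\epsilon_jh_j$, with $O(1/\ell)$ smooth terms

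$$h_j=2\sqrt\delta\,\ell\,a_0(\cdot/\ell)\,\mathbf 1_{[j\ell,(j+1)\ell]}\,\Xi.$$

Condition on $\Xi$. Let $\mathbf A$ be the Gram matrix of the vectors $(h_j(x_i))_i$ for the inner product defined by $\mathbf K_+^{-1}$. By (13) and duality, the squared norm of $(f(x_i))_i$ for this inner product is at most

$$C\|f\|_{H^s}^2\le C\ell^{-2s}\big(\|f\|_{L^2}^2+\ell^4\|f''\|_{L^2}^2\big).$$

Let $\beta_j$ be the right-hand side for $f=h_j$. The supports are disjoint, so $0\le\mathbf A\le\operatorname{diag}(\beta_j)$ and $\|\mathbf A\|_{HS}^2\le\sum\beta_j^2$. For $i\le2$, the Gaussian variable $\Xi^{(i)}(x)$ has variance $O(\ell^{2H-2-2i})$. Hence $\mathbf E\beta_j^2\le C\delta^2$, and

$$\mathbf E\|\mathbf A\|_{HS}^2\le C\delta^2/\ell .$$

Given $\Xi$, the likelihood ratio of the sign mixture with respect to $P_{K_+}$ has second moment $\mathbf E_{\epsilon,\epsilon'}\exp(\epsilon^\top\mathbf A\epsilon')$, where $\epsilon'$ is an independent copy of $\epsilon$. Since $\cosh x\le e^{x^2/2}$, replacing $\epsilon$ and then $\epsilon'$ by standard Gaussian vectors can only increase this quantity. If $\|\mathbf A\|_{HS}\le1/2$, it is therefore at most

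$$\det(I-\mathbf A^2)^{-1/2}\le\exp\|\mathbf A\|_{HS}^2 .$$

So the conditional total variation distance is at most $C\|\mathbf A\|_{HS}$, a bound that is trivial when $\|\mathbf A\|_{HS}>1/2$. Average over $\Xi$ and add (15). ∎

### 4.4 The minimax rate

**Theorem 1.** *Assume one of the following:*

1. *$k=1$ and $d\ge2$;*
2. *$k=2$, $d\ge3$ and $H<1/2$;*
3. *$k=3$, $d\ge5$ and $H<1/4$;*
4. *$4\le k\le d$.*

*Then there are positive constants $c,C,n_0,\eta_0$ such that, for $n=(m+1)^k\ge n_0$ and $0\le\eta\le\eta_0$,*

$$c\Big(n^{-1/2}+\eta^{\min(1,\frac{2k}{k+4})}\Big)\le\mathcal R(n,\eta)\le C\Big(n^{-1/2}+\eta^{\min(1,\frac{2k}{k+4})}\Big).$$

*Proof.* The upper bound is Proposition 2. Proposition 4 gives the term $n^{-1/2}$ in all cases, and the whole lower bound in case 4.

In cases 1–3, let $\eta>0$ and choose

$$\ell=\eta^{4/(k+4)},\qquad\delta=c_*\eta^{2k/(k+4)}.$$

Then $\sqrt\delta\,\ell=\sqrt{c_*}\,\eta$ and $\delta\ell^{-k/2}=c_*$. For a small constant $c_*$, both $\theta_\pm$ lie in $\Theta$, and $y^\pm$ are $\eta$-designs by (10).

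The two laws are within total variation distance $1/2$. In case 1 this is Proposition 6. In cases 2 and 3 it is Proposition 5, applied to the bendings of Proposition 3. Now (9) and (10) give $\mathcal R(n,\eta)\ge c\eta^{2k/(k+4)}$. ∎

**Remark 2.**

- In case 1, the rate $n^{-1/2}$ is attainable if and only if $\eta=O(n^{-5/4})$. In case 2 the condition is $\eta=O(n^{-3/4})$. Both tolerances are much smaller than the grid step.
- If $\eta$ is any fixed positive fraction of the grid step, the rates in these two cases are $n^{-2/5}$ and $n^{-1/3}$.
- Propositions 5 and 6 are uniform in $n$, so adding observation points cannot compensate for their misplacement.

## 5 Conclusion

For observations along a segment in dimension $d\ge2$, the minimax rate under location errors of size $\eta$ is $n^{-1/2}+\eta^{2/5}$, for every admissible $\alpha$ and $\gamma$. When $H<3/4$, the power variation estimator of [12] already has the largest possible tolerance, $\eta\asymp n^{-5/4}$, for estimation at the rate $n^{-1/2}$. Beyond that tolerance, a quadratic variation on a thinned grid attains the optimal rate.

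For the grids and Hurst indices outside Theorem 1, Propositions 2 and 4 give bounds that need not match. These remaining cases are $k=d\le3$, the pair $(k,d)=(3,4)$, and $k\in\{2,3\}$ with $H\ge1-k/4$. We have not treated the estimators based on temporal variations.
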